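\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\lin}{{\rm lin}}
\newcommand{\hE}{\widehat{E}}

\title[Complete arrest of a nonlinear crack by defects]{Complete arrest of a
nonlinear crack by defects:\\ exact criteria for the anti-plane model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{35J87, 49J40, 74G70, 74R10, 30C62.}

\keywords{Crack arrest, crack-defect interaction, non-penetration,
variational inequality, stress intensity factor, comparison principle,
dipole matrix, quasiconformal mapping}

\begin{document}

\begin{abstract}
We ask when defects can make the stress intensity factor of a crack vanish
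exactly. The crack is anti-plane and subject to non-penetration. The defects
need not be small, and nothing is assumed about the contact set.

For defects of arbitrary shape and stiffness confined to a region around the
tip, the answer is obtained by drilling this region out. If the displacement is
nondecreasing along the rim of the hole, then no defects arrest the crack. In
every other case three holes or soft inclusions close the tip, and it stays
closed under small changes of the load.

For a semi-infinite crack and defects of bounded contrast we find a threshold
above which arrest is impossible. It is given by the dipole matrix of the fourth
root of the region. For the linear crack it is sharp for every region. For the
nonlinear crack it is sharp for rings and disks centered at the tip, and for
small disks ahead of it.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

This paper determines when the singularity at the tip of a loaded crack can be
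removed altogether by placing defects in the surrounding material.

Our starting point is the work of Kovtunenko and Leugering \cite{KL} on an
anti-plane crack with non-penetration; see \cite{KK} for crack models of this
kind. Under assumptions on the contact set, they computed the topological
derivative of the strain energy release rate (SERR) with respect to a small
defect. The derivative involves the dipole matrix of the defect, and its sign
tells whether the defect shields the crack. It does not tell how far shielding
can be pushed. We therefore ask:
\begin{quote}
\emph{Given the load and a region $E$, are there defects in $E$ for which the
stress intensity factor (SIF) is zero?}
\end{quote}
We call this \emph{complete arrest}. The problem is positively homogeneous in the
load, so a completely arrested crack does not meet the Griffith criterion under
any positive multiple of that load.

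On the mechanical side, shielding of linear mode-III cracks by dilute defects is
described asymptotically in \cite{PMMM}. The SERR has been minimized by means of
additional forces \cite{HMO}, and singular coefficients of linear problems can
be cancelled by controlling the data \cite{NBSSS}. Special loads and positions
for which star-shaped voids lose their singularities were found in
\cite{DSB,SD}. The closest design problem is that of M\"unch and Pedregal
\cite{MP}. They distribute two materials so as to reduce the SERR of a linear
anti-plane crack, derive the relaxed problem, and solve it numerically. We know
of no earlier necessary and sufficient condition for the value zero to be
reached, even for the linear crack.

On the mathematical side, the question is related to critical points of
solutions of the conductivity equation. In 2d these are restricted by the
oscillation of the boundary data, whatever the coefficient is, as Alessandrini
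and Magnanini \cite{AM} showed using stream functions. In 3d, Alberti, Bal and
Di~Cristo \cite{ABD} create them by high-contrast handles that carry boundary
values into the interior. Our obstruction also uses a stream function, and our
construction is a planar relative of the handles. In the present problem,
however, the point and the design region are prescribed, and the contact set is
unknown and changes with the design. We handle this by a comparison principle
for the variational inequality.

The paper is arranged in the following way.

In Section~\ref{sec2} we show in an abstract setting that the stream functions
of admissible stresses form a lattice. The crack problem is stated in
Section~\ref{sec3}.

In Section~\ref{sec4} we answer the question for a bounded body, an arbitrary
load, and defects of unrestricted stiffness in a region $E$ around the tip.
Complete arrest is possible if and only if, after $E$ has been drilled out, the
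shear stress along the rim is negative somewhere (Theorems~\ref{th1}
and~\ref{th2}). As consequences we obtain a critical size for arresting defects
and a description of the loads that no defects can arrest.

In Section~\ref{sec5} the stiffness is bounded and the crack is semi-infinite.
We derive a non-asymptotic arrest threshold (Theorem~\ref{th3}) by reduction to
a coefficient inequality of K\"uhnau \cite{Ku} for quasiconformal mappings. The
threshold is expressed by the dipole matrix used in \cite{KL}, evaluated on the
fourth root of $E$. It is computed for rings and disks in Appendix~\ref{A}.

\section{Order property of admissible stresses}\label{sec2}

Let $\Omega\subset\R^2$ be a bounded domain and $\Gamma\subset\Omega$ a
relatively closed set of zero area. Let $\ell$ be a bounded linear functional on
$H^1(\Omega\setminus\Gamma)$, and let $K\subset H^1(\Omega\setminus\Gamma)$ be a
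convex cone such that
\begin{itemize}
\item[(K1)] the bounded elements of $K$ are dense in $K$;
\item[(K2)] $\kappa\varphi\in K$ whenever $\varphi\in K$ is bounded and
$0\le\kappa\in H^1(\Omega)\cap L^\infty(\Omega)$.
\end{itemize}
With $\nabla^\perp v=(-v_{,2},v_{,1})^\top$ we put
\begin{equation*}
\begin{split}
&\langle v,\varphi\rangle:=\int_{\Omega\setminus\Gamma}
\nabla^\perp v\cdot\nabla\varphi\,dx,\\
&S:=\{v\in H^1(\Omega):\ \langle v,\varphi\rangle\ge\ell(\varphi)
\text{ for all }\varphi\in K\}.
\end{split}
\end{equation*}
Thus $S$ consists of the stream functions of statically admissible stresses. We
call $(u,v)\in K\times S$ a \emph{complementary pair} if
$\langle v,u\rangle=\ell(u)$. For such a pair,
\begin{equation}\label{dual}
\langle\tilde v-v,u\rangle\ge0\quad\text{for all }\tilde v\in S.
\end{equation}
These notions involve no constitutive law, which will allow us to compare
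different media.

\begin{proposition}\label{prop1}
If $v_1,v_2\in S$, then $\max\{v_1,v_2\}$ and $\min\{v_1,v_2\}$ belong to $S$.
Any two complementary pairs $(u_1,v_1)$ and $(u_2,v_2)$ satisfy
\begin{equation}\label{comp}
\langle(v_2-v_1)_+,u_1-u_2\rangle\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Put $w=v_2-v_1$, and let $f\in C^2(\R)$ have $0\le f'\le1$ and bounded $f''$.
For bounded $\varphi\in K$, the functions $\varphi_2=f'(w)\varphi$ and
$\varphi_1=\varphi-\varphi_2$ lie in $K$ by (K2). Since
$\nabla^\perp w\cdot\nabla f'(w)=0$, we have
\begin{equation*}
\langle v_1+f(w),\varphi\rangle
=\langle v_1,\varphi\rangle+\langle w,\varphi_2\rangle
=\langle v_1,\varphi_1\rangle+\langle v_2,\varphi_2\rangle\ge\ell(\varphi).
\end{equation*}
Hence $v_1+f(w)\in S$ by (K1). The first assertion follows when $f$ approximates
$\max\{t,0\}$ or $\min\{t,0\}$. In particular, $v_1+w_+$ and $v_2-w_+$ lie in
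$S$, and \eqref{dual} gives $\langle w_+,u_1\rangle\ge0\ge\langle w_+,u_2\rangle$.
\end{proof}

\section{Nonlinear problem of crack arrest in 2d}\label{sec3}

\subsection{Geometry and admissible defects}\label{sec3.1}

We identify $x\in\R^2$ with $z=x_1+ix_2=\rho e^{i\theta}$, $|\theta|\le\pi$, and
write $B_r$ for the disk $\{\rho<r\}$. Let $\Omega\ni0$ be a bounded, simply
connected Lipschitz domain. We assume that the axis $x_2=0$ meets $\Omega$ in
one segment and divides it into two Lipschitz domains. The crack is
$\Gamma=\Gamma_\infty\cap\Omega$, where $\Gamma_\infty=\{x_1\le0,\ x_2=0\}$. Its
faces $\Gamma^\pm$ correspond to $\theta=\pm\pi$, and
$\jump{u}=u|_{\Gamma^+}-u|_{\Gamma^-}$.

The boundary $\partial\Omega$ consists of a relatively open part $\Gamma_N$,
which carries a traction $g\in L^2(\Gamma_N)$, $g\ne0$, and a clamped part
$\Gamma_D$ of positive length. We also allow $\Gamma_D=\emptyset$. In that case
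$g$ has zero mean and displacements are determined up to a constant.

A \emph{design region} is a smooth Jordan domain $E$ with $0\in E\Subset\Omega$
whose boundary meets $\Gamma$ at exactly one point, transversally. Its
\emph{rim} is the arc $\partial E\setminus\Gamma$. We orient the rim
counterclockwise, that is, from $\Gamma^-$ to $\Gamma^+$, and denote its unit
tangent by $\tau$.

The shear modulus of the matrix is normalized to one. Defects in a set $E$ are
described by the class $\mathcal M(E)$ of measurable, symmetric, bounded and
uniformly positive definite matrix fields $\sigma$ which equal the identity
outside $E$ and in some neighborhood of the tip. The bounds and the neighborhood
may depend on $\sigma$. The class contains the inclusions
$\omega\Subset E\setminus\Gamma$ of stiffness $\delta>0$ studied in \cite{KL},
for which $\sigma$ is the scalar
\begin{equation*}
\chi^\delta_\omega:=1-(1-\delta)\mathbf 1_\omega .
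\end{equation*}
The value $\delta=0$ will mean that $\omega$ is a hole with free boundary.

\subsection{Variational problems}\label{sec3.2}

From now on
\begin{equation*}
\begin{split}
&K=\{\varphi\in H^1(\Omega\setminus\Gamma):\ \varphi=0\text{ on }\Gamma_D,\
\jump{\varphi}\ge0\text{ on }\Gamma\},\\
&\ell(\varphi)=\int_{\Gamma_N}g\varphi\,dS_x .
\end{split}
\end{equation*}
Property (K1) follows by truncation, and (K2) from
$\jump{\kappa\varphi}=\kappa\jump{\varphi}$. We test the definition of $S$ with
$\varphi=\phi\mathbf 1_{\{x_2>0\}}$, where $\phi\ge0$ is smooth and supported
near an interior point of the crack. This gives
$\int_\Gamma v\phi_{,1}\,dx_1\ge0$, so that
\begin{equation}\label{mono}
\text{the trace on $\Gamma$ of every $v\in S$ is nonincreasing in $x_1$.}
\end{equation}

The \emph{heterogeneous problem} is to minimize
$\Pi_\sigma(u)=\frac12\int_{\Omega\setminus\Gamma}\sigma\nabla u\cdot\nabla u\,dx-\ell(u)$
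over $K$. Equivalently: Find $u\in K$ such that
\begin{equation}\label{VI}
\int_{\Omega\setminus\Gamma}\sigma\nabla u\cdot\nabla\varphi\,dx\ge\ell(\varphi)
\quad\text{for all }\varphi\in K,\quad\text{with equality for }\varphi=u.
\end{equation}
The stress $\sigma\nabla u$ is divergence free in the whole of $\Omega$. Hence
\begin{equation*}
\sigma\nabla u=\nabla^\perp v\quad\text{with }v\in H^1(\Omega),
\end{equation*}
and \eqref{VI} says that $(u,v)$ is a complementary pair. In
$\Omega\setminus\Gamma$ the stream function solves
${\rm div}((\det\sigma)^{-1}\sigma\nabla v)=0$, so it obeys the strong maximum
principle there. Where $\sigma={\rm Id}$, the function $v+iu$ is holomorphic off
the crack. The pair without defects is denoted by $(u^0,v^0)$.

The \emph{drilled problem} is the same problem with $\sigma={\rm Id}$, posed in
$\Omega\setminus\overline E$. The rim is free, and non-penetration is kept on
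$\Gamma\setminus\overline E$. Its solution $u_E$ is smooth up to the rim, and
$\partial_\tau u_E$ is the shear stress along the rim.

We extend $u_E$ to an element of $K$. Near the point $\partial E\cap\Gamma$ we
reflect across $\partial E$ along horizontal lines, which preserves the sign of
the jump. Elsewhere we use any $H^1$-extension, and we glue by a partition of
unity. The stress is extended into $E$ by zero. Its stream function $v_E$ can be
normalized so that
\begin{equation}\label{vE}
v_E=0\quad\text{in }E,\qquad
\nabla^\perp v_E=\nabla u_E\quad\text{in }\Omega\setminus\overline E .
\end{equation}
Then $(u_E,v_E)$ is also a complementary pair.

\subsection{Behavior at the crack tip}\label{sec3.3}

We say that the tip is \emph{locked} if $u$ is harmonic in a full neighborhood of
$0$ and $u_{,2}(0)<0$. In this case the faces near the tip are pressed together.

The expansion in the next lemma is known, see \cite{KL}. We derive it by
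squaring the complex gradient, a classical device for the planar Signorini
problem (cf.\ \cite{Le}), because this also gives the stability of locking.

\begin{lemma}\label{lem1}
Let $u$ solve \eqref{VI} with $\sigma={\rm Id}$ in $B_r$.
\begin{itemize}
\item[(i)] There is a number $c=c(\sigma)\ge0$, the SIF, such that
\begin{equation}\label{exp}
v+iu=v(0)+iu(0)+\sqrt{\tfrac2\pi}\,c\,\sqrt z+{\rm O}(\rho)
\quad\text{as }\rho\to0.
\end{equation}
\item[(ii)] If $v\ge v(0)$ in $B_r$ and $v$ is not constant there, then $c>0$.
\item[(iii)] Let $u_n$ be solutions for other loads and defects, with no defects
in $B_r$, and let $\nabla u_n\to\nabla u$ in $L^2(B_r\setminus\Gamma)$. If the
tip is locked for $u$, then it is locked for $u_n$ when $n$ is large.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The part of $u$ that is even in $x_2$ has no jump and is harmonic in $B_r$.
The odd part $U$ vanishes on the positive axis and satisfies the Signorini
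conditions
\begin{equation*}
U\ge0,\qquad U_{,2}\le0,\qquad U\,U_{,2}=0\quad\text{on }\Gamma^+\cap B_r .
\end{equation*}
Harmonic functions satisfying these conditions on a flat boundary are $C^1$ up
to that boundary \cite{Ca}. Hence $U_{,1}U_{,2}=0$ on the axis away from $0$.
Therefore $q:=(U_{,2}+iU_{,1})^2$ is real there, and by reflection it is
holomorphic in $B_r\setminus\{0\}$. Since $q\in L^1(B_r)$, the function
$Q(z):=zq(z)$ is holomorphic in $B_r$. As $q\ge0$ on the positive axis, we can
write $Q(0)=c^2/(2\pi)$ with $c\ge0$. Near the tip we obtain
\begin{equation*}
(v+iu)'=u_{,2}+iu_{,1}=\pm c\,(2\pi z)^{-1/2}+{\rm O}(1).
\end{equation*}
Integration gives \eqref{exp}, the sign being fixed by $\jump u\ge0$.

(ii) In the variable $\sqrt z$, the function $v-v(0)$ is positive and harmonic
in a half-disk. Harnack's inequality in a disk tangent to the diameter at $0$
gives $v(x_1,0)-v(0)\ge C\sqrt{x_1}$ for small $x_1>0$, with $C>0$. So $c>0$.

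(iii) The tip is locked exactly when $Q(0)=0$ and $Q'(0)>0$. Indeed, $q>0$ at a
point of $\Gamma$ means $U_{,2}<0$, and hence contact. The functions $q_n$ and
$Q_n$ of $u_n$ satisfy $q_n\to q$ in $L^1(B_r)$, so $Q_n\to Q$ locally uniformly
with derivatives. Thus there is $d>0$ such that, for large $n$, we have
$Q_n'>0$ on $[-d,0]$ and $Q_n(-d)<0$.

Suppose that $Q_n(0)>0$, and let $t_n\in(-d,0)$ be the zero of $Q_n$. On
$(-d,t_n)$ we have $q_n>0$, so the odd part $U_n$ vanishes there, and also at
$t_n$. On $(t_n,0)$ we have $q_n<0$, so $\partial_1U_n\ne0$ on $\Gamma^+$. Since
$U_n(0)=0$, this contradicts Rolle's theorem. Hence $Q_n(0)=0$ and $Q_n'(0)>0$.
\end{proof}

The SERR equals $J_{\rm SERR}=\frac12c^2$, see \cite{KL}. Complete arrest means
$c(\sigma)=0$, and locking implies it. We write $c^0=c({\rm Id})$. From now on we
normalize $v(0)=0$. Then \eqref{mono} and \eqref{vE} give
\begin{equation}\label{vpos}
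v\ge0\quad\text{and}\quad v_E\ge0\quad\text{on }\Gamma .
\end{equation}

\section{Arrest by defects of arbitrary stiffness}\label{sec4}

We show that the possibility of arrest is decided by the \emph{rim condition}
\begin{equation}\label{rim}
\partial_\tau u_E\ge0\quad\text{on }\partial E\setminus\Gamma .
\end{equation}

\subsection{Obstruction to arrest}\label{sec4.1}

Under \eqref{rim}, the stream function of the drilled body is a lower barrier
for all defects at once.

\begin{theorem}\label{th1}
Let the design region $E$ satisfy \eqref{rim}. Then for every
$\sigma\in\mathcal M(E)$ we have $v\ge v_E$ in $\Omega$ and $c(\sigma)>0$.
\end{theorem}

\begin{proof}
Put $\psi=(v_E-v)_+$. By \eqref{vE} and \eqref{vpos}, its trace on
$\Gamma\cap E$ is zero. We have
\begin{equation*}
\nabla(u-u_E)=\sigma^{-1}\nabla^\perp(v-v_E)-\mathbf 1_E\nabla u_E
\quad\text{in }\Omega\setminus\Gamma .
\end{equation*}
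Hence \eqref{comp}, applied to $(u,v)$ and $(u_E,v_E)$, reads
\begin{equation}\label{key}
\int_\Omega\sigma^{-1}\nabla^\perp\psi\cdot\nabla^\perp\psi\,dx
+\int_{E\setminus\Gamma}\nabla^\perp\psi\cdot\nabla u_E\,dx\le0 .
\end{equation}
The function $\psi$ is the limit in $H^1(E)$ of smooth $\psi_n\ge0$ vanishing
near $\Gamma\cap\overline E$. Stokes' formula and \eqref{rim} give
\begin{equation*}
\int_{E\setminus\Gamma}\nabla^\perp\psi_n\cdot\nabla u_E\,dx
=\int_{\partial E\setminus\Gamma}\psi_n\,\partial_\tau u_E\,dS_x\ge0 .
\end{equation*}
So the second term in \eqref{key} is nonnegative. It follows that $\psi$ is
constant, and therefore zero. Thus $v\ge v_E$, and in particular $v\ge0$ in $E$.

Suppose that $c(\sigma)=0$. By Lemma~\ref{lem1}(ii), $v$ vanishes near the tip,
and by the strong maximum principle it vanishes in $E$. Then $\nabla u=0$ in
$E\setminus\Gamma$ as well. So $v+iu$ satisfies the Cauchy--Riemann equations in
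the whole connected set $\Omega\setminus\Gamma$, and it is constant there. By
\eqref{VI} this forces $g=0$, which was excluded.
\end{proof}

\begin{remark}\label{rem1}
The proof also covers finitely many holes and unloaded rigid inclusions, given
by Lipschitz Jordan domains with disjoint closures in $E\setminus\Gamma$. We
extend $u$ into the holes and $v$ into the rigid inclusions, which yields a
complementary pair. Since $v$ is constant in a hole and $u$ is constant in a
rigid inclusion, \eqref{key} holds with the first integral taken over the
matrix. Hence $v\ge0$ near the tip, and $c>0$ follows from
Lemma~\ref{lem1}(ii) and analytic continuation in the matrix.
\end{remark}

\subsection{Construction of arresting defects}\label{sec4.2}

If \eqref{rim} fails, two points of the rim are displaced in the order opposite
to the opening of the crack. We join them by a thin bridge of the original
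material passing through the tip, and we remove almost all the rest of $E$.

\begin{theorem}\label{th2}
Let the design region $E$ violate \eqref{rim}. Then there are $\delta_0>0$ and a
union $\omega\Subset E\setminus\Gamma$ of three smooth Jordan domains with
disjoint closures such that the tip is locked for $\sigma=\chi^\delta_\omega$
whenever $0\le\delta<\delta_0$. For each such $\delta$, it remains locked for all
admissible loads sufficiently close to $g$ in $L^2(\Gamma_N)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the bridge.}
Choose points $p_1,p_2$ of the rim such that $p_1$ precedes $p_2$ and
$u_E(p_1)>u_E(p_2)$. Because of their order, there is a smooth simple arc
$\gamma$ in $E$ from $p_1$ to $p_2$ which is orthogonal to the rim at its ends,
meets $\Gamma$ only at the tip, and runs \emph{upward} through a segment
$\{0\}\times[-2d,2d]$. Let $s\in[0,L]$ be its arc length.

We choose smooth coordinates $(s,t)$ near $\gamma$ which are orthonormal along
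$\gamma=\{t=0\}$, Cartesian near $\{0\}\times[-d,d]$, and such that the lines
$s=0$ and $s=L$ lie on the rim. For small $\eta>0$ put
\begin{equation*}
P_\eta=\{0\le s\le L,\ |t|<\eta\},\qquad
\Omega_\eta=(\Omega\setminus\overline E)\cup P_\eta .
\end{equation*}
Then $P_\eta\cap\Gamma=(-\eta,0]\times\{0\}$. Let $u_\eta$ minimize
$\Pi^\eta(u)=\frac12\int_{\Omega_\eta\setminus\Gamma}|\nabla u|^2dx-\ell(u)$
subject to
\begin{equation*}
u=0\text{ on }\Gamma_D,\qquad \jump u\ge0\text{ on }\Gamma\setminus\overline E,
\qquad \jump u=0\text{ on }P_\eta\cap\Gamma .
\end{equation*}
Thus the crack is welded inside the bridge. We shall see that the weld is under
compression.

\emph{Step 2: the stress in the bridge.}
Put $\beta=(u_E(p_1)-u_E(p_2))/L>0$. Define $\tilde u=u_E$ outside $E$ and
$\tilde u=u_E(p_1)-\beta s+r_\eta$ in $P_\eta$, where
\begin{equation*}
r_\eta=\bigl(1-\tfrac s\eta\bigr)_+\bigl(u_E(0,t)-u_E(p_1)\bigr)
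+\bigl(1-\tfrac{L-s}\eta\bigr)_+\bigl(u_E(L,t)-u_E(p_2)\bigr).
\end{equation*}
Then $\tilde u$ is admissible for the welded problem. The gradient of $r_\eta$
is bounded and supported in a set of area ${\rm O}(\eta^2)$, so its $L^2$-norm
is ${\rm O}(\eta)$.

Let $e=u_\eta-\tilde u$, and let $\|\cdot\|$ be the norm of
$L^2(\Omega_\eta\setminus\Gamma)$. We use $\tilde u$ as a competitor in the
welded problem and $u_\eta$ as a competitor in the drilled problem, and add the
two variational inequalities. In the coordinates $(s,t)$ the Dirichlet form on
$P_\eta$ has coefficients ${\rm Id}+{\rm O}(\eta)$. Therefore
\begin{equation*}
\|\nabla e\|^2\le-\int_{P_\eta}\nabla\tilde u\cdot\nabla e\,dx
=\beta\int_{-\eta}^{\eta}\bigl(e(L,t)-e(0,t)\bigr)dt
+{\rm O}(\eta)\|\nabla e\|.
\end{equation*}
By H\"older's inequality and the trace theorem in the fixed domain
$\Omega\setminus(\overline E\cup\Gamma)$, the last integral is at most
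\begin{equation*}
C\eta^{3/4}\inf_{m\in\R}\|e-m\|_{L^4(\partial E)}\le C\eta^{3/4}\|\nabla e\|.
\end{equation*}
Hence $\|\nabla e\|={\rm O}(\eta^{3/4})$.

In the rectangle $(-\eta,\eta)\times(-d,d)$ we have
$\tilde u={\rm const}-\beta x_2$. So $e$ is harmonic there, with zero normal
derivative on the vertical sides. Repeated even reflection extends it to a
harmonic function in $B_d$ whose Dirichlet integral is
${\rm O}(\eta^{-1}\eta^{3/2})$. The mean value property gives
$|\nabla e|={\rm O}(\eta^{1/4})$ in $B_{d/2}$. We now fix $\eta$ so small that
\begin{equation}\label{press}
\partial_2u_\eta=-\beta+{\rm O}(\eta^{1/4})<0\quad\text{on }P_\eta\cap\Gamma .
\end{equation}

\emph{Step 3: removal of the weld.}
Let $\varphi\in H^1(\Omega_\eta\setminus\Gamma)$ vanish on $\Gamma_D$ and have a
nonnegative jump. Let $\kappa(x_2)$ be a cut-off function on the rectangle, equal
to one near $x_2=0$ and to zero near $x_2=\pm d$, and extended by zero to
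$\Omega_\eta$. Then $(1-\kappa)\varphi$ is admissible for the welded problem,
while \eqref{press} gives
\begin{equation*}
\int_{\Omega_\eta\setminus\Gamma}\nabla u_\eta\cdot\nabla(\kappa\varphi)\,dx
=-\int_{P_\eta\cap\Gamma}\partial_2u_\eta\,\jump\varphi\,dx_1\ge0 .
\end{equation*}
Thus $u_\eta$ satisfies the analogue of \eqref{VI} in $\Omega_\eta$. In other
words, it minimizes $\Pi^\eta$ under non-penetration on the whole of
$\Gamma\cap\Omega_\eta$. Its tip is locked.

\emph{Step 4: separation of the defects from the crack.}
We extend $u_\eta$ to some $\hat u\in K$ as in Section~\ref{sec3.2}; near
$(-\eta,0)$ there is no jump to preserve. The set
$H=E\setminus(\overline{P_\eta}\cup\Gamma)$ has three simply connected
components. We take a smooth Jordan domain compactly contained in each of them,
and let $\omega$ be their union. For $0\le\delta\le1$, the solution $u$
corresponding to $\sigma=\chi^\delta_\omega$ satisfies
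\begin{equation*}
\begin{split}
\Pi^\eta(u_\eta)+\tfrac12\|\nabla(u-u_\eta)\|^2
&\le\Pi^\eta(u)\le\Pi_\sigma(u)\le\Pi_\sigma(\hat u)\\
&=\Pi^\eta(u_\eta)+\tfrac12\int_H\chi^\delta_\omega|\nabla\hat u|^2dx .
\end{split}
\end{equation*}
The last integral tends to zero as $\omega$ exhausts $H$ and $\delta\to0$. The
disk $B_\eta\subset P_\eta$ is free of defects, and the proof of
Lemma~\ref{lem1}(iii) is local. Hence the tip of $u$ is locked for a suitable
$\omega$ and all small $\delta\ge0$. The last assertion follows from the same
lemma, since the solution depends continuously on $g$.
\end{proof}

\subsection{Critical size and loads that cannot be arrested}\label{sec4.3}

Theorems~\ref{th1} and~\ref{th2} together answer the question of the
Introduction.

\begin{corollary}\label{cor1}
For a design region $E$, there exists $\sigma\in\mathcal M(E)$ with
$c(\sigma)=0$ if and only if \eqref{rim} fails. This is the case whenever $E$
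meets the coincidence set $\Xi=\{x\in\Gamma\setminus\{0\}:\ \jump{u^0}=0\}$.
\end{corollary}

\begin{proof}
Only the last statement needs a proof. Under \eqref{rim}, Theorem~\ref{th1}
gives $c^0>0$ and $v^0\ge0$ in $E$. Let $(-d,0)$ be the maximal interval adjacent
to the tip on which $\jump{u^0}>0$, and suppose that $(-d,0)^\top\in E$. On this
interval $v^0_{,1}=u^0_{,2}=0$, hence $v^0=0$, and so $\pm v^0_{,2}\ge0$ on
$\Gamma^\pm$. Since $u^0_{,1}=-v^0_{,2}$, the jump is nonincreasing in $x_1$
there. It is therefore positive at $x_1=-d$, which contradicts maximality.
\end{proof}

Since $\mathcal M(E)$ increases with $E$, condition \eqref{rim} passes to smaller
design regions. Let $R_*$ be the supremum of the radii
$R<{\rm dist}(0,\partial\Omega)$ for which $B_R$ satisfies \eqref{rim}, with
$R_*=0$ if there are none. Defects in a design region $B_R$ can arrest the crack
if $R>R_*$, and cannot if $R<R_*$.

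\begin{corollary}\label{cor2}
If $c^0>0$, then $0<R_*\le{\rm dist}(0,\Xi)$.
\end{corollary}

\begin{proof}
The upper bound is contained in Corollary~\ref{cor1}. For the lower bound, fix
$r$ with $B_r\Subset\Omega$ and $\overline{B_r}\cap\Xi=\emptyset$, so that
$v^0=0$ on $\Gamma\cap B_r$. Write $v_R$ for $v_{B_R}$.

Let $\kappa_R$ be a cut-off function with $\kappa_R=0$ in $B_R$, $\kappa_R=1$
outside $B_{2R}$, and $|\nabla\kappa_R|\le C/R$. The function $(1-\kappa_R)v^0$
belongs to $H^1_0(B_{2R}\setminus\Gamma)$, and by \eqref{exp} it tends to zero in
$H^1$ as $R\to0$. In particular $\kappa_Rv^0\in S$. Inequality \eqref{dual} for
the drilled pair gives $\|\nabla v_R\|\le\|\nabla(\kappa_Rv^0)\|$ in
$L^2(\Omega)$. For the pair $(u^0,v^0)$ it then gives
\begin{equation*}
\|\nabla(v_R-v^0)\|^2\le\|\nabla v_R\|^2-\|\nabla v^0\|^2\to0 .
\end{equation*}
By \eqref{vpos}, $(v^0-v_R)_+$ vanishes on $\Gamma\cap B_r$. Poincar\'e's
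inequality thus yields $\min\{v_R,v^0\}\to v^0$ in $H^1(\Omega)$.

Let $y_R$ be harmonic in the slit ring $\{R<\rho<r\}\setminus\Gamma$, equal to
$\min\{v_R,v^0\}$ on $\rho=r$, and zero on the rest of the boundary. By the
maximum principle, $v_R\ge y_R$. With $\vartheta=\frac{\theta+\pi}2$,
$t=\frac12\ln\frac\rho R$ and $t_0=\frac12\ln\frac rR$, we have
\begin{equation*}
y_R=\sum_{n\ge1}\alpha_n\frac{\sinh nt}{\sinh nt_0}\sin n\vartheta,\qquad
|\alpha_n|\le C,\qquad\lim_{R\to0}\alpha_1=\sqrt{\tfrac{2r}\pi}\,c^0 .
\end{equation*}
We use $|\sin n\vartheta|\le n\sin\vartheta$ and
$e^{(n-1)t}\sinh t\le\sinh nt\le ne^{(n-1)t}\sinh t$ to get
\begin{equation*}
y_R\ge\frac{\sinh t}{\sinh t_0}\,\sin\vartheta\,
\Bigl(\alpha_1-C\sum_{n\ge2}n^2\bigl(\tfrac\rho r\bigr)^{(n-1)/2}\Bigr).
\end{equation*}
For small $R$ this is nonnegative in $R<\rho<2R$. Hence
$\partial_\tau u_{B_R}=\partial_\rho v_R\ge0$ on the rim.
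\end{proof}

When the defects may be placed anywhere, the criterion can be read directly from
the load.

\begin{corollary}\label{cor3}
Let $\Omega$ be convex and $\Gamma_D=\emptyset$. For $x\in\partial\Omega$, let
$h(x)$ be the integral of $g$ over the boundary arc running clockwise from the
crack mouth to $x$. Complete arrest is possible in some design region if and
only if $\min h<0$.
\end{corollary}

\begin{proof}
Let $h\ge0$, and let $E$ be a design region. Let $y\ge0$ be the harmonic function
in $\Omega\setminus(\overline E\cup\Gamma)$ which equals $h$ on $\partial\Omega$
and vanishes on $\Gamma\cup\partial E$. Define $u$ by $\nabla u=\nabla^\perp y$.
Then $u$ solves the drilled problem without the constraint. Along the path formed
by $\Gamma^-$, the rim and $\Gamma^+$, the derivative of $u$ is the inner normal
derivative of $y$, which is nonnegative. Hence $\jump u\ge0$, so that $u=u_E$,
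and \eqref{rim} holds.

Conversely, let \eqref{rim} hold for all design regions. They exhaust $\Omega$,
so $v^0\ge0$ in $\Omega$ by Theorem~\ref{th1}, and $\Xi=\emptyset$ by
Corollary~\ref{cor1}. Thus $v^0=0$ on $\Gamma$. On $\partial\Omega$ we have
$v^0=h+{\rm const}$. The constant is zero, since an $H^{1/2}$-trace cannot jump
at the mouth. Hence $h\ge0$.
\end{proof}

\section{Arrest by defects of bounded stiffness}\label{sec5}

The defects of Theorem~\ref{th2} may have to be very soft. We now prescribe the
contrast and work with the first two terms of the crack tip field as the load.

\subsection{The semi-infinite crack}\label{sec5.1}

Let $\Omega=\R^2$ and $\Gamma=\Gamma_\infty$. The state without defects is
\begin{equation}\label{KT}
u^0=a\sqrt\rho\,\sin\tfrac\theta2+Tx_1,\qquad v^0+iu^0=a\sqrt z+iTz,\qquad
a=\sqrt{\tfrac2\pi}\,c^0>0 .
\end{equation}
Here $T$ is the uniform shear stress parallel to the crack. We assume $T\ge0$.
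The case $T<0$ reduces to this one by the reflection
$u(x_1,x_2)\mapsto-u(x_1,-x_2)$.

In this section $E\subset\R^2\setminus\{0\}$ is an arbitrary compact set, which
need not surround the tip. For $0<\delta<1$ we put
\begin{equation*}
\mathcal M_\delta(E)=\{\sigma\in\mathcal M(E):\
\delta\,{\rm Id}\le\sigma\le\delta^{-1}{\rm Id}\},\qquad
k=\frac{1-\delta}{1+\delta}.
\end{equation*}
The displacement is $u=u^0+\varphi$, where $\varphi$ minimizes
\begin{equation*}
\tfrac12\int_{\R^2\setminus\Gamma}\sigma\nabla\varphi\cdot\nabla\varphi\,dx
+\int_{E\setminus\Gamma}(\sigma-{\rm Id})\nabla u^0\cdot\nabla\varphi\,dx
\end{equation*}
subject to $\nabla\varphi\in L^2(\R^2\setminus\Gamma)$ and
$\jump{u^0+\varphi}\ge0$. Omitting the constraint gives the linear solution
$u^\lin$. Both exist and are unique up to a constant.

The local arguments of Section~\ref{sec3} apply without change. The stream
functions $v$ and $v^\lin$, normalized to vanish at the tip, satisfy $v\ge0$ and
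$v^\lin=0$ on $\Gamma$. By reflection in the variable $\sqrt z$, the linear
solution also has an expansion \eqref{exp}, with a factor $c^\lin(\sigma)$ of
either sign. We shall use the identity
\begin{equation}\label{orth}
\int_{\R^2\setminus\Gamma}\nabla^\perp y\cdot\nabla\varphi\,dx=0
\quad\text{if }\nabla y,\nabla\varphi\in L^2(\R^2\setminus\Gamma),\
y=0\text{ on }\Gamma^\pm .
\end{equation}
It holds because such a $y$ is a limit of functions from
$C_c^\infty(\R^2\setminus\Gamma)$ in the Dirichlet norm.

Our first observation is that contact of the faces never shields the tip.

\begin{lemma}\label{lem2}
We have $c(\sigma)\ge c^\lin(\sigma)$. Equality holds only if $u-u^\lin$ is
constant.
\end{lemma}

\begin{proof}
The function $y=v-v^\lin$ satisfies
$\nabla^\perp y=\sigma\nabla(u-u^\lin)\in L^2$ and $y\ge0$ on $\Gamma$. We apply
\eqref{orth} to $\min\{y,0\}$ and $u-u^\lin$, and find that $y\ge0$ everywhere.
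Comparing the expansions on the positive axis gives $c\ge c^\lin$. If equality
holds, the proof of Lemma~\ref{lem1}(ii) shows that $y=0$ near the tip. Then
$y\equiv0$ by the strong maximum principle.
\end{proof}

\subsection{Dipole matrix of the fourth root}\label{sec5.2}

The map $\xi=\xi_1+i\xi_2=e^{i\pi/4}z^{1/4}$ takes the cracked plane onto the
first quadrant. It sends $\Gamma^-$ to the real axis and $\Gamma^+$ to the
imaginary axis. Let $\hE$ be the image of $E$ together with its three mirror
images in the other quadrants, and put $\chi=\chi^\delta_{\hE}$.

Let $w$, with $\nabla w\in L^2(\R^2)$, solve
\begin{equation}\label{cell}
\int_{\R^2}\chi\nabla w\cdot\nabla p\,d\xi=(1-\delta)\int_{\hE}p_{,1}\,d\xi
\quad\text{whenever }\nabla p\in L^2(\R^2).
\end{equation}
The first diagonal entry of the dipole matrix of \cite[Lemma~1]{KL} is
\begin{equation}\label{dip}
(A_{(\hE,\delta)})_{11}=(1-\delta)\Bigl(|\hE|+\int_{\hE}w_{,1}\,d\xi\Bigr)
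=(1-\delta)|\hE|+\int_{\R^2}\chi|\nabla w|^2d\xi,
\end{equation}
where $|\hE|$ is the area. In this form no regularity of $\hE$ is needed. The
entry is continuous in $\delta\in(0,1]$ and vanishes at $\delta=1$.

We set $X_\delta=\xi_1+w$ and define $Y_\delta$ by
$\nabla Y_\delta=\chi\nabla^\perp X_\delta$. Then $G_\delta=X_\delta+iY_\delta$
solves
\begin{equation}\label{belt}
\bar\partial G_\delta=k\mathbf 1_{\hE}\,\overline{\partial G_\delta}.
\end{equation}
Near infinity, $G_\delta-\xi$ is holomorphic with finite Dirichlet integral. We
fix the additive constants so that it vanishes at infinity. By uniqueness and the
symmetry of $\hE$, the map $G_\delta$ is odd and commutes with complex
conjugation. In particular, it takes each coordinate axis into itself.

The next inequality goes back to K\"uhnau \cite{Ku}. We include a short proof in
the present notation.

\begin{lemma}\label{lem3}
Let $G\in H^1_{\rm loc}(\C)$ satisfy
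$|\bar\partial G|\le k\mathbf 1_{\hE}|\partial G|$, and let
$G=\xi+b/\xi+{\rm O}(|\xi|^{-2})$ at infinity, with real $b$. Then
$2\pi b\le(A_{(\hE,\delta)})_{11}$, with equality if and only if $G=G_\delta$.
\end{lemma}

\begin{proof}
Write $G=X+iY$ and $X=\xi_1+p$. The ratio of the singular values of $\nabla G$
is at most $1/\chi$. Hence $\chi|\nabla X|^2\le\det\nabla G$, with equality
exactly when $\nabla Y=\chi\nabla^\perp X$. Integration over a large circle gives
\begin{equation*}
\int_{B_s}\det\nabla G\,d\xi=\pi s^2+{\rm o}(1),\qquad
\int_{B_s}p_{,1}\,d\xi=\pi b+{\rm o}(1)\quad\text{as }s\to\infty .
\end{equation*}
We expand $\chi|\nabla X|^2=\chi(1+2p_{,1}+|\nabla p|^2)$ and use \eqref{cell}
and \eqref{dip}. This yields
\begin{equation*}
(A_{(\hE,\delta)})_{11}-2\pi b
=\int_{\R^2}\bigl(\det\nabla G-\chi|\nabla X|^2\bigr)d\xi
+\int_{\R^2}\chi|\nabla(p-w)|^2d\xi .
\end{equation*}
Both integrals are nonnegative, and both vanish if and only if $G=G_\delta$.
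\end{proof}

\subsection{The arrest threshold}\label{sec5.3}

We define the threshold
\begin{equation}\label{thr}
c_*(E,\delta):=\sqrt{\tfrac2\pi}\;T\,(A_{(\hE,\delta)})_{11}
\end{equation}
and introduce the \emph{opening condition}
\begin{equation}\label{open}
|G_\delta(s)|\ge|G_\delta(is)|\quad\text{for all }s>0 .
\end{equation}

\begin{theorem}\label{th3}
For the load \eqref{KT} the following statements hold.
\begin{itemize}
\item[(i)] If $c^0>c_*(E,\delta)$, then $c(\sigma)\ge c^\lin(\sigma)>0$ for all
$\sigma\in\mathcal M_\delta(E)$.
\item[(ii)] If $c^0\le c_*(E,\delta)$, choose $\delta'\in[\delta,1)$ with
$c^0=c_*(E,\delta')$. Then there is $\sigma\in\mathcal M_\delta(E)$, with
eigenvalues $\delta'$ and $1/\delta'$ in $E$, such that $c^\lin(\sigma)=0$. If
$G_{\delta'}$ satisfies \eqref{open}, then also $c(\sigma)=0$.
\item[(iii)] If $c^0=c_*(E,\delta)$ and \eqref{open} fails, then $c(\sigma)>0$
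for all $\sigma\in\mathcal M_\delta(E)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We regard $W=i(v^\lin+iu^\lin)$ as a function of $\zeta=\xi^2=i\sqrt z$ in
the upper half-plane. Its trace on the real axis is real, so
$W(\bar\zeta)=\overline{W(\zeta)}$ extends it to $H^1_{\rm loc}(\C)$. The bounds
on $\sigma$ give
\begin{equation*}
|\nabla u^\lin|^2+|\sigma\nabla u^\lin|^2
\le(\delta+\delta^{-1})\,\sigma\nabla u^\lin\cdot\nabla u^\lin .
\end{equation*}
This means that $\bar\partial W=\nu\,\partial W$ with $|\nu|\le k$. We may take
$\nu=0$ outside $\{\xi^2:\xi\in\hE\}$ and
$\nu(\bar\zeta)=\overline{\nu(\zeta)}$. Near infinity, $W-T\zeta^2-a\zeta$ is
holomorphic with finite Dirichlet integral, and hence bounded.

We use two classical facts \cite[Sections~5.3 and~5.5]{AIM}. For compactly
supported $\nu$ with $|\nu|\le k<1$, the equation
$\bar\partial F=\nu\,\partial F$ has a unique solution $F\in H^1_{\rm loc}(\C)$
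with $F=\zeta+{\rm O}(1/\zeta)$ at infinity, and $F$ is a homeomorphism of $\C$.
Every other solution in $H^1_{\rm loc}(\C)$ is an entire function of $F$.

By these facts and Liouville's theorem,
\begin{equation}\label{fact}
W=TF^2+aF+{\rm const}.
\end{equation}
By uniqueness, $F$ commutes with conjugation, so it is an increasing
homeomorphism of $\R$. It is conformal near $0$, and hence $F'(0)>0$.

Next we apply the square root transformation from the theory of univalent
functions. The function $(F(\zeta)-F(0))/\zeta$ is continuous and has no zeros on
the Riemann sphere. It therefore has a continuous square root equal to one at
infinity, and we can define
\begin{equation*}
G(\xi):=\sqrt{F(\xi^2)-F(0)}=\xi+\frac b\xi+{\rm O}(|\xi|^{-3}),\qquad
b=-\tfrac12F(0).
\end{equation*}
This map satisfies the hypotheses of Lemma~\ref{lem3}. Differentiating
\eqref{fact} at $\zeta=0$ and using that lemma, we obtain
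\begin{equation}\label{low}
\sqrt{\tfrac2\pi}\,c^\lin(\sigma)=(a-4Tb)F'(0)
\ge\sqrt{\tfrac2\pi}\,\bigl(c^0-c_*(E,\delta)\bigr)F'(0).
\end{equation}
Together with Lemma~\ref{lem2}, this proves (i).

(ii) Let $G=G_{\delta'}$. By Lemma~\ref{lem3} and the choice of $\delta'$, its
coefficient $b$ satisfies $a=4Tb$. We define
\begin{equation}\label{opt}
v+iu=-iT\,G(\xi)^4,\qquad \sigma=\det M\,(M^\top M)^{-1},
\end{equation}
where $M$ is the Jacobian matrix of $x\mapsto(v,u)$. By \eqref{belt}, $G$ is
quasiconformal, so $\det M>0$ almost everywhere. The ratio of the singular values
of $M$ equals $1/\delta'$ in $E$ and one elsewhere. Hence $\sigma$ has the stated
eigenvalues in $E$ and is the identity outside $E$. With $e_2=(0,1)^\top$ we have
$\nabla u=M^\top e_2$, so that
\begin{equation*}
\sigma\nabla u=\det M\,M^{-1}e_2=\nabla^\perp v .
\end{equation*}

Since $G^4$ is real on both axes, $v=0$ on $\Gamma^\pm$. At infinity,
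$TG^4=T\xi^4+a\xi^2+{\rm O}(1)$, so $u-u^0$ and $v-v^0$ have finite Dirichlet
integrals. By \eqref{orth} with $y=v-v^0$, the function $u$ is the linear
solution for $\sigma$. Since $G$ is holomorphic near $0$ and $G(0)=0$, we have
$v+iu={\rm O}(\rho)$ at the tip. Thus $c^\lin(\sigma)=0$. Finally,
\begin{equation}\label{jmp}
\jump u=T\bigl(|G(s)|^4-|G(is)|^4\bigr)\quad\text{at }x_1=-s^4 .
\end{equation}
Under \eqref{open} the linear solution is admissible. It is then the nonlinear
solution as well, and $c(\sigma)=0$.

(iii) Suppose that $c(\sigma)=0$. Lemma~\ref{lem2} and \eqref{low} give
$c^\lin(\sigma)=0$ and $a=4Tb$. By the equality cases of Lemmas~\ref{lem2}
and~\ref{lem3}, we have $u=u^\lin+{\rm const}$ and $G=G_\delta$. Now \eqref{fact}
becomes $W=TG_\delta^4+{\rm const}$. Hence the nonnegative jump of $u$ is given
by \eqref{jmp}, and \eqref{open} holds. This is a contradiction.
\end{proof}

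In Appendix~\ref{A} we evaluate \eqref{thr} and examine \eqref{open} for rings
and small disks. This gives the following criteria for the nonlinear crack.

\begin{corollary}\label{cor4}
Consider the load \eqref{KT} and defects with
$\delta\,{\rm Id}\le\sigma\le\delta^{-1}{\rm Id}$.
\begin{itemize}
\item[(i)] Defects in the ring $r\le\rho\le R$ can arrest the crack completely
if and only if
\begin{equation}\label{ring}
c^0\le\sqrt{8\pi}\,kT\,\frac{\sqrt R-\sqrt r}{1-k^2\sqrt{r/R}} .
\end{equation}
\item[(ii)] Defects in the disk $B_R$ can arrest the crack completely if and only
if
\begin{equation}\label{disk}
\tfrac12(c^0)^2<4\pi k^2T^2R .
\end{equation}
\item[(iii)] Let $T>0$, and let $E$ be the closed disk of small radius
$\varepsilon$ about a fixed point $x^0\notin\Gamma_\infty$. Then
\begin{equation}\label{small}
c_*(E,\delta)=\sqrt{\tfrac\pi2}\,kT\,\varepsilon^2|x^0|^{-3/2}
\bigl(1+{\rm O}(\sqrt\varepsilon)\bigr).
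\end{equation}
If $x^0_1>0$, complete arrest is possible if and only if $c^0\le c_*(E,\delta)$.
If $x^0_1<0$ and $c^0=c_*(E,\delta)$, it is possible for the linear crack but not
for the nonlinear one.
\end{itemize}
\end{corollary}

\section{Discussion}\label{sec6}

By Corollary~\ref{cor1}, the search for arresting defects in a region around the
tip reduces to one contact problem in a homogeneous body. When the answer is
positive, its solution also gives the design: the bridge must end at two points
of the rim whose displacements are in reversed order. Anisotropy, stiff phases
and microstructure do not enlarge the set of loads that can be arrested, since
three holes already suffice. If $c^0>0$, the defects must reach a definite
distance $R_*$ from the tip, however large their contrast is.

At bounded contrast, \eqref{disk} states that the largest SERR which can be
cancelled is proportional to the radius of the region and to $k^2T^2$. Thus the
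defects arrest the crack by redirecting the regular part of the stress. A pure
square-root field cannot be arrested in this way.

We mention the limits of these results. They concern the tip of the given crack,
and say nothing about nucleation of new cracks at the defects. The optimal medium
\eqref{opt} is orthotropic. For isotropic defects of bounded contrast,
Theorem~\ref{th3}(i) remains valid, but we do not claim that it is sharp. For
regions violating \eqref{open}, we have only an upper bound for the threshold of
the nonlinear crack.

\appendix
\section{Ring and disk shaped regions}\label{A}

Here we prove Corollary~\ref{cor4} and compare it with the rim condition.

For the \emph{ring} $E=\{r\le\rho\le R\}$, the set $\hE$ is the ring
$r^{1/4}\le|\xi|\le R^{1/4}$. In polar coordinates $\xi=se^{i\vartheta}$ we have
$G_\delta=f_1(s)\cos\vartheta+if_2(s)\sin\vartheta$, where $f_1,f_2$ are
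continuous and
\begin{equation*}
sf_1'=\chi^{-1}f_2,\qquad sf_2'=\chi f_1 .
\end{equation*}
Near zero, $f_1=f_2=Cs$. The system preserves the common sign of $f_1$ and $f_2$,
and $f_1\sim s$ at infinity, so both functions are positive. Therefore
\begin{equation*}
s(f_1^2-f_2^2)'=2(\chi^{-1}-\chi)f_1f_2\ge0,
\end{equation*}
which proves \eqref{open} for every $\delta$.

In $\hE$, the function $f_1$ is proportional to $s-k\sqrt r/s$. For
$s\ge R^{1/4}$ it equals $s+b/s$. Put $\lambda=\sqrt{r/R}$. Continuity of
$f_2/f_1$ at $s=R^{1/4}$ gives
\begin{equation*}
\frac{\sqrt R-b}{\sqrt R+b}=\frac{1-k}{1+k}\cdot\frac{1+k\lambda}{1-k\lambda},
\qquad\text{that is,}\qquad b=k\sqrt R\,\frac{1-\lambda}{1-k^2\lambda}.
\end{equation*}
Since $(A_{(\hE,\delta)})_{11}=2\pi b$, Theorem~\ref{th3} yields \eqref{ring}.

For the \emph{disk} $B_R$, every admissible $\sigma$ is the identity near the
tip. So it belongs to the class of some ring $r\le\rho\le R$. As $r\searrow0$,
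the right-hand side of \eqref{ring} tends to $\sqrt{8\pi R}\,kT$, and for $T>0$
it stays strictly below this limit. This proves \eqref{disk}.

For the \emph{small disk} about $x^0$, put $z^0=x^0_1+ix^0_2$. Up to a set of
area ${\rm O}(\varepsilon^3)$, the set $\hE$ consists of four disks of radius
$\frac14\varepsilon|x^0|^{-3/4}$ with fixed distinct centers. Let
$m=\bar\partial G_\delta$, and let $\mathcal B$ be the Beurling transform, which
is an isometry of $L^2(\C)$. With $dA$ denoting area measure, \eqref{belt} gives
\begin{equation*}
G_\delta(\xi)=\xi+\frac1\pi\int_{\hE}\frac{m(\xi')}{\xi-\xi'}\,dA(\xi'),\qquad
m=k\mathbf 1_{\hE}\bigl(1+\overline{\mathcal Bm}\bigr).
\end{equation*}
The transform of the characteristic function of one of the four disks vanishes in
that disk and is ${\rm O}(\varepsilon^2)$ in the other three. Hence
\begin{equation*}
\|m-k\mathbf 1_{\hE}\|_{L^2}
\le\frac{k^2}{1-k}\|\mathcal B\mathbf 1_{\hE}\|_{L^2(\hE)}
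=k\,{\rm O}(\varepsilon^{3/2}),
\end{equation*}
and so $\|m-k\mathbf 1_{\hE}\|_{L^1}=k|\hE|\,{\rm O}(\sqrt\varepsilon)$. Since
$\pi b=\int m\,dA$, we obtain \eqref{small}.

The function $m$ is even. The integral formula thus shows that $G_\delta(s)$ and
$G_\delta(is)/i$ both equal $s(1+{\rm O}(\varepsilon^2))$, and that
\begin{equation*}
\begin{split}
|G_\delta(s)|-|G_\delta(is)|
&=\frac{2s^3}\pi\int_{\hE}\frac{m(\xi)}{s^4-\xi^4}\,dA(\xi)\\
&=\frac{2ks^3|\hE|}{\pi|s^4+z^0|}
\Bigl(\frac{s^4+x^0_1}{|s^4+z^0|}+{\rm O}(\sqrt\varepsilon)\Bigr).
\end{split}
\end{equation*}
Here we used that $-\xi^4$ is within $\varepsilon$ of $z^0$ on one half of $\hE$,
and within $\varepsilon$ of $\overline{z^0}$ on the other half. The errors are
uniform in $s>0$, and also when $\delta$ is replaced by any
$\delta'\in[\delta,1)$. If $x^0_1>0$, the quotient in the bracket is at least
$x^0_1/|x^0|$. Then \eqref{open} holds for all these $\delta'$ once $\varepsilon$
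is small. If $x^0_1<0$, the bracket is negative for small $s$, and \eqref{open}
fails. By Theorem~\ref{th3}, this completes the proof of Corollary~\ref{cor4}.

Finally, consider the \emph{bounded body} $\Omega=B_L$ loaded by the tractions of
\eqref{KT}, with $\Gamma_D=\emptyset$ and $E=B_R$. The drilled solution is
\begin{equation*}
u_E=\frac a{1-R/L}\Bigl(\sqrt\rho+\frac R{\sqrt\rho}\Bigr)\sin\frac\theta2
+\frac T{1-R^2/L^2}\Bigl(\rho+\frac{R^2}\rho\Bigr)\cos\theta,
\end{equation*}
since this function solves the linear problem and has a positive jump. On the
rim,
\begin{equation*}
\partial_\theta u_E=\frac{\sqrt R\,\cos\frac\theta2}{1-R/L}
\Bigl(a-\frac{4T\sqrt R}{1+R/L}\sin\frac\theta2\Bigr).
\end{equation*}
By Corollary~\ref{cor1}, defects of unrestricted stiffness in $B_R$ can arrest
the crack if and only if
\begin{equation*}
\tfrac12(c^0)^2<\frac{4\pi T^2R}{(1+R/L)^2}.
\end{equation*}
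As $L\to\infty$, this agrees with the limit $k\to1$ of \eqref{disk}, which was
obtained by an independent method.

\end{document}
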